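# Uncertainty Relations for Level Spacings - How Far a Bridge from Chaos to Order Can Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a random-matrix ensemble can approach Poisson or picket-fence spacings when its Cramér–Rao product κ ≥ 1 is given. Each spacing is normalized by its own mean, and no invariance or independence is assumed. For large matrices and large κ, the least possible mean total-variation distance from the Poisson law and the least possible mean spacing variance are both of order 1/κ. We find the exact constant for the picket fence in all three symmetry classes, and for the Poisson law in the unitary and symplectic classes. We also show that κ → 1 forces the Gaudin–Mehta law on all but a vanishing fraction of the spacings.

## 1. Introduction

The level spacings of chaotic quantum systems are described by the Gaussian orthogonal, unitary and symplectic ensembles, labelled by β = 1, 2 and 4. For large matrices their spacing distribution is the Gaudin–Mehta law. Regular spectra are modelled by the Poisson law $e^{-s}$ or, for oscillators, by a picket fence.

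Abul-Magd [1] proposed to connect these cases by maximizing Tsallis' entropy. This gives the density

$$P(H)\propto\big[1+(q-1)\eta\,\mathrm{Tr}H^2\big]_+^{-1/(q-1)}. \tag{1}$$

For 2×2 matrices he found two routes to order. Raising $q$ to $q_\infty=1+2/(\beta+4)$ moves the spacing distribution towards the Poisson law, and lowering $q$ to 0 moves it towards the picket fence. Both routes stop short. For large matrices, $q<1$ returns the Gaussian statistics and $q>1$ gives scale mixtures of them [2,3]. Other interpolating families are known [4–6]. We know of no earlier bound that says how well an arbitrary family can do.

Such a bound needs a measure of cost, since any eigenvalue distribution can be given Haar eigenvectors. We use the Cramér–Rao product κ, a standard measure of non-Gaussianity [7]. It suits the problem because, for 2×2 matrices, it is finite for (1) exactly when $0<q<q_\infty$. The two routes of [1] thus end where κ diverges.

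In this work we find what an arbitrary ensemble can achieve for a given κ. Section 2 reduces the question to the eigenvalues. Section 3 gives lower bounds for the two routes and ensembles that match them, up to a constant factor in the orthogonal Poisson case. Section 4 proves spacing universality under the single hypothesis κ → 1.

The closest predecessor of the last result is the work of Erdős, Ramírez, Schlein and Yau [8] on complex Wigner matrices. It uses a relative Fisher information that is small by a power of $N$, together with a local semicircle law derived from independence. We need neither. Bourgade and Huang [9] give a criterion for bulk universality in terms of approximate loop equations. Our conclusion concerns spacings of fixed index and comes with a rate.

## 2. The Cramér–Rao product of an ensemble

An *ensemble* is any probability density $P$ on the real, complex or quaternion Hermitian $N\times N$ matrices, $N\ge2$. This is a Euclidean space of dimension $d=N+\beta N(N-1)/2$. Its squared norm is $\mathrm{Tr}H^2=\sum\lambda_i^2$, where $\lambda_1<\dots<\lambda_N$ are the eigenvalues. Put

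$$I=4\int|\nabla\sqrt P|^2dH,\qquad M=\mathbb E\,\mathrm{Tr}H^2,\qquad \kappa=\frac{IM}{d^2}. \tag{2}$$

The product κ is scale invariant. By the Cramér–Rao inequality κ ≥ 1, with equality for the Gaussian ensembles. For (1), radial beta integrals give

$$\kappa=\frac{2-d(q-1)}{q\,[2-(d+2)(q-1)]},\qquad 0<q<1+\frac2{d+2}.$$

For $q\le0$ we have $I=\infty$, and from the upper endpoint onwards $M=\infty$. When $N=2$, that endpoint is $q_\infty$.

As in [1], we normalize spacings to unit ensemble mean:

$$g_i=\lambda_{i+1}-\lambda_i,\qquad D_i=\mathbb Eg_i,\qquad s_i=g_i/D_i .$$

Let $\delta_i=\sup_E|\mathbb P(s_i\in E)-\int_Ee^{-s}ds|$. The distances from the Poisson law and from the picket fence are measured by

$$\delta=\frac1N\sum_{i=1}^{N-1}\delta_i,\qquad v=\frac1N\sum_{i=1}^{N-1}\mathrm{Var}\,s_i .$$

Terms containing a spacing of index 0 or $N$ are always omitted. We write $\|X\|=(\mathbb EX^2)^{1/2}$ for a random variable $X$. In Sections 2 and 3, $c$ and $C$ denote positive absolute constants.

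Let $p$ be the joint density of the ordered eigenvalues. Call an ensemble *regular* if it is invariant under conjugation and $\sqrt p$ is smooth with compact support in the open chamber $\lambda_1<\dots<\lambda_N$.

It suffices to prove our inequalities for regular ensembles. Averaging $P$ over conjugations preserves $p$ and, by convexity, does not increase $I$. We then apply a radial cutoff and a radial mollifier to $\sqrt P$. Finally we multiply by $\prod\chi(g_i)$, where χ vanishes near 0, equals 1 outside a shrinking neighbourhood of 0, and satisfies $\int\chi'(g)^2g^\beta dg\to0$. Such χ exist because β ≥ 1. These approximations converge in $H^1$ and in $L^2((1+\mathrm{Tr}H^2)dH)$, so κ and all spacing statistics used here converge.

Define

$$J=\mathbb E|\nabla\log p|^2,\qquad S=\sum_i\frac1{g_ig_{i+1}},\qquad R=\sum_{j\ge i+2}\frac1{(\lambda_j-\lambda_i)^2},$$

$$w_k=\partial_k\log p-\frac1{g_{k-1}}+\frac1{g_k}.$$

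**Lemma 1.** *We have $R\le0.9\,S$ pointwise. For a regular ensemble,*

$$I=J+2\beta(\beta-2)\,\mathbb E\Big(\sum_ig_i^{-2}+R\Big), \tag{3}$$

$$I\ge\mathbb E|w|^2+\tfrac15\,\mathbb ES. \tag{4}$$

*Equation (3) also holds for every invariant ensemble with $\sqrt p$ in $H^1_0$ of the chamber.*

Equation (3) is the familiar passage to Calogero's Hamiltonian [10]. Inequality (4) controls its attractive case β = 1.

*Proof.* The terms $j=i+2$ contribute at most $S/4$ to $R$. For $j=i+m+1$ with $m\ge2$, we have $\lambda_j-\lambda_i\ge\sum_{k=i}^{i+m-1}\sqrt{g_kg_{k+1}}$. Jensen's inequality then bounds $(\lambda_j-\lambda_i)^{-2}$ by $m^{-3}\sum_{k=i}^{i+m-1}(g_kg_{k+1})^{-1}$. Summing gives $R\le(\frac14+\frac{\pi^2}6-1)S\le0.9S$.

For a locally Lipschitz vector field $Z$, integration by parts gives

$$\mathbb E|\nabla\log p-Z|^2=J+\mathbb E(2\,\mathrm{div}Z+|Z|^2). \tag{5}$$

Since $p\propto P\prod_{i<j}(\lambda_j-\lambda_i)^\beta$, the left side equals $I$ when $Z=\beta F$, with $F_i=\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. The identity $|F|^2=-\mathrm{div}F=\sum_{i\ne j}(\lambda_i-\lambda_j)^{-2}$ yields (3). It extends to $H^1_0$ by Hardy's inequality in each $g_i$.

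Taking $Z_k=1/g_{k-1}-1/g_k$ gives $\mathbb E|w|^2=J-2\mathbb E\sum g_i^{-2}-2\mathbb ES$. As $\beta(\beta-2)\ge-1$, we obtain $I\ge\mathbb E|w|^2+2\mathbb E(S-R)$, and (4) follows. ∎

For a level density ϱ put $Q(\varrho)=(\int\varrho^2)^2\int x^2\varrho$. Hodges and Lehmann [11] showed that its minimum is $9/125$, attained by the parabola $\varrho\propto(1-x^2/5)_+$. We need a discrete form of their inequality.

**Lemma 2.** *If $M=N$, $\theta_i\ge0$ and $\bar\theta=N^{-1}\sum\theta_i$, then*

$$\sum_i\frac{(1-\theta_i)_+}{D_i}\ge\sqrt{\frac9{125}}\;N^2\Big(1-C\bar\theta-\frac CN\Big).$$

*Proof.* Let $f(x)=(1-x^2/5)_+$, and let $f_i$ be its minimum on $[\mathbb E\lambda_i,\mathbb E\lambda_{i+1}]$. Then $\sum f_i^2D_i\le\int f^2=16\sqrt5/15$. By unimodality, $\sum f_i\ge\sum f(\mathbb E\lambda_i)-1\ge4N/5-1$. The Cauchy–Schwarz inequality now gives

$$\Big(\frac{4N}5-1-N\bar\theta\Big)_+^2\le\Big(\sum f_i(1-\theta_i)_+^{1/2}\Big)^2\le\frac{16\sqrt5}{15}\sum\frac{(1-\theta_i)_+}{D_i}.\qquad∎$$

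In the constructions below, ϱ is a probability density that is continuous and strictly positive on a compact interval, with $Q(\varrho)$ arbitrarily close to $9/125$. We arrange that $\mathbb E\lambda_i$ is its $i/N$-quantile $\gamma_i$. Then $ND_i\varrho(\gamma_i)\to1$ uniformly in $i$.

## 3. The two routes to order

Consider all sequences of ensembles with $\limsup_{N\to\infty}\kappa\le k$. Let $\delta_*(k)$ and $v_*(k)$ be the infima of $\liminf\delta$ and $\liminf v$ over these sequences.

### 3.1 Towards the Poisson law

For β = 2, 4 put $\Lambda=\beta(\beta-2)/4$. The equation $-u''+\Lambda u/s^2=u$ is solved by $\sin s$ for β = 2 and by $\sin s/s-\cos s$ for β = 4. Let $t$ be the position of the first maximum of this solution, so that $t=\pi/2$ and $t\approx2.7437$, respectively. Set

$$\omega=t+\frac\Lambda t,\qquad a_\beta=\frac{72\,\omega^2}{125\,\beta^2}.$$

Thus $a_2=9\pi^2/250\approx0.355$ and $a_4\approx0.434$.

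**Theorem 1.** *For β = 2, 4, every ensemble with κ < ∞ satisfies*

$$\kappa\,\delta\ge a_\beta\big(1-C\sqrt\delta-C/N\big), \tag{6}$$

*and $k\,\delta_*(k)\to a_\beta$ as $k\to\infty$. For β = 1, every ensemble with κ < ∞ and $N\ge C$ satisfies $\kappa\delta\ge c$, and $k\,\delta_*(k)\le C$ for large $k$.*

*Lower bound for β = 2, 4.* Scale so that $M=N$. Normalize the solution by $u(t)=1$ and redefine $u=1$ on $[t,\infty)$. Then $\varphi=u'/u$ is nonnegative and locally Lipschitz on $(0,\infty)$. The function

$$W=-\varphi'-\varphi^2+\Lambda/s^2$$

equals 1 on $(0,t)$ and $\Lambda/s^2$ beyond. Hence $0\le W\le1$ and $\int W=\omega$.

For $\tau_i>0$ put $\varphi_i=\varphi(s_i/\tau_i)/(\tau_iD_i)$, and take $Z_k=2(\varphi_{k-1}-\varphi_k)$ in (5). Because $\varphi_i\ge0$, we have $|Z|^2\le8\sum\varphi_i^2$. Also $\mathrm{div}Z=4\sum d\varphi_i/dg_i$. The left side of (5) is nonnegative, so (3) gives

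$$I\ge8\sum_i\frac{\mathbb E\,W(s_i/\tau_i)}{\tau_i^2D_i^2}.$$

Using $0\le W\le1$ and $1-e^{-x}\le\sqrt x$, we find $\mathbb EW(s_i/\tau_i)\ge(\omega\tau_i-C\tau_i^{3/2}-\delta_i)_+$. A regular ensemble has $\delta_i>0$, and the choice $\tau_i=2\delta_i/\omega$ yields

$$I\ge2\omega^2\sum_i\frac{(1-C\sqrt{\delta_i})_+}{\delta_iD_i^2}.$$

By Cauchy–Schwarz, $IN\delta\ge2\omega^2\big(\sum(1-C\sqrt{\delta_i})_+/D_i\big)^2$. Lemma 2 and $d\le\frac\beta2N^2(1+1/N)$ give (6).

*Lower bound for β = 1.* Suppose $\delta_i\le1/4$. Put $\tau=4\delta_i$ and $\phi(s)=\min(s/\tau^2,1/s)$. Integration by parts gives

$$D_i\,\mathbb E\big[(w_i-w_{i+1})\phi(s_i)\big]=\frac4{\tau^2}\,\mathbb P(s_i<\tau)-D_i\,\mathbb E\Big[\phi(s_i)\Big(\frac1{g_{i-1}}+\frac1{g_{i+1}}\Big)\Big].$$

Here $\mathbb P(s_i<\tau)\ge\tau/4$ and $\mathbb E\phi(s_i)^2\le\int\phi^2+\delta_i/\tau^2\le2/\tau$. The subtracted term is at most $D_i^2T_i$, where $T_i=\mathbb E[(g_{i-1}g_i)^{-1}+(g_ig_{i+1})^{-1}]$. Therefore

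$$\frac1\tau\le\sqrt{\frac2\tau}\,D_i\|w_i-w_{i+1}\|+D_i^2T_i\le\frac1{2\tau}+D_i^2\big(\|w_i-w_{i+1}\|^2+T_i\big).$$

Summing and using (4), we get $80I\ge\sum(1-4\delta_i)_+/(\delta_iD_i^2)$. As before, this implies $\kappa\delta\ge c(1-C\delta-C/N)$. Since also $\kappa\delta\ge\delta$, the claim follows.

*Construction.* Let β = 2 or 4, and put

$$e_0=\int_0^\infty\big(u'^2+\Lambda u^2/s^2\big)ds,\qquad m_0=\int_0^\infty(1-u^2)\,ds.$$

The differential equation gives $e_0+m_0=\omega$, so $4e_0m_0\le\omega^2$. Fix a smooth probability density ζ supported in $[1,2]$, and define

$$p_\tau(s)=e^{-s}u(s/\tau)^2+n_\tau\,\tau^{-1/2}\zeta(s/\sqrt\tau), \tag{7}$$

where $n_\tau$ makes the total mass 1. As τ → 0, the total-variation distance of $p_\tau$ from the Poisson law is $n_\tau\sim m_0\tau$. Direct integration also gives

$$\int\Big(\frac{p_\tau'^2}{p_\tau}+\frac{4\Lambda p_\tau}{s^2}\Big)ds\sim\frac{4e_0}\tau,\qquad\int\frac{p_\tau}s\,ds=O\Big(\log\frac1\tau\Big).$$

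The mean of $p_\tau$ is $1+O(\tau^{3/2})$, so these three estimates survive rescaling to unit mean.

We take the spacings independent, as in the short-range plasma model [12]. Let $\lambda_1$ be normal with mean $\gamma_1$ and variance $1/N$. Independently, let $g_i=(\gamma_{i+1}-\gamma_i)s_i$, where $s_i$ has the rescaled law (7) with $\tau_i=\vartheta\varrho(\gamma_i)$. Choose Haar eigenvectors. Then $\sqrt p\in H_0^1$ and $M/N\to\int x^2\varrho$.

The quantity $J$ equals $N$ plus twice the sum of the Fisher informations of the $g_i$. Moreover $\mathbb ER\le\mathbb ES=O(N^3\log^2\vartheta)$. Let $N\to\infty$ and then ϑ → 0. By (3),

$$\frac I{N^3}\sim\frac{8e_0}\vartheta\int\varrho^2,\qquad\delta\sim m_0\vartheta\int\varrho^2 .$$

Choosing ϑ to meet the bound $k$ gives $\limsup_k k\delta_*(k)\le8\omega^2Q(\varrho)/\beta^2$, which is arbitrarily close to $a_\beta$. For β = 1 we use the eigenvalue density built for β = 2, and note that $I\le J$ by (3). ∎

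### 3.2 Towards the picket fence

Put

$$b_\beta=\frac{576}{125\,\pi^2\beta^2}.$$

This is approximately 0.467, 0.117 and 0.0292 for β = 1, 2 and 4.

**Theorem 2.** *For β = 1, 2, 4, every ensemble with κ < ∞ satisfies*

$$\kappa\,v\ge b_\beta\big(1-C\sqrt v-C/N\big). \tag{8}$$

*For β = 2, 4 the term $C\sqrt v$ may be omitted. In all three classes $k\,v_*(k)\to b_\beta$ as $k\to\infty$.*

*Lower bound.* Scale so that $M=N$, and introduce the discrete Hilbert transform

$$X_k=\sum_{i=1}^{N-1}\frac{s_i-1}{\pi(k-i-\frac12)},\qquad1\le k\le N.$$

On $\ell^2(\mathbb Z)$ this convolution has a Fourier multiplier of modulus one, so $\sum\|X_k\|^2\le Nv$. Also $\partial_kX_k=\frac2\pi e_k$, where $e_k=D_{k-1}^{-1}+D_k^{-1}$.

Put $Y_k=X_k\min(1,s_{k-1})\min(1,s_k)$. Integration by parts gives

$$-\mathbb E\,w_kY_k=\mathbb E\Big[\partial_kY_k+\Big(\frac1{g_{k-1}}-\frac1{g_k}\Big)Y_k\Big]\ge\frac2\pi e_k(1-\theta_k),$$

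where $\theta_k=\mathbb E|s_{k-1}-1|+\mathbb E|s_k-1|+\pi\mathbb E|X_k|$. The average of the $\theta_k$ is at most $(2+\pi)\sqrt v$. From $|Y_k|\le|X_k|$, (4) and Lemma 2,

$$\sqrt{INv}\ge\sum_k\|w_k\|\|X_k\|\ge\frac2\pi\sum_ke_k(1-\theta_k)_+\ge\frac4\pi\sqrt{\frac9{125}}\,N^2\Big(1-C\sqrt v-\frac CN\Big).$$

This proves (8). For β = 2, 4 we have $I\ge J$. We may then replace $w_k$, $Y_k$, $\theta_k$ by $\partial_k\log p$, $X_k$, 0.

*Construction.* Let $L$ be the $K\times K$ tridiagonal matrix with 2 on the diagonal and −1 beside it. Let ξ be centred Gaussian with covariance $L^{-1/2}$, the ground state of a harmonic chain. Its Fisher information and $\mathbb E\,\xi^TL\xi$ both equal

$$\mathrm{Tr}L^{1/2}=\sum_{j=1}^K2\sin\frac{\pi j}{2K+2}=\frac{4K}\pi+O(1).$$

Apply a wide, smooth, even cutoff to the square root of its density. This makes ξ bounded and keeps it centred. The two quantities become $Kj_K$ and $Kv_K$, with $j_K,v_K\to4/\pi$.

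Divide the indices into consecutive blocks $B$ of size $K$, treating left-over indices as blocks of size one. Let $\varrho_B=\varrho(\gamma_i)$ for the first $i\in B$. With independent copies $\xi^B$, set

$$\lambda_i=\gamma_i+\frac1N\sqrt{\frac\vartheta{\varrho_B}}\;\xi^B_i,\qquad i\in B,$$

and choose Haar eigenvectors. For small ϑ we have $g_i\ge D_i/2$. The interaction term in (3) is then $O(N^3)$, uniformly in ϑ.

Since $\xi^TL\xi=\xi_1^2+\xi_K^2+\sum(\xi_{j+1}-\xi_j)^2$ and the blocks are independent and centred, this form also accounts for the spacings between blocks. As $N\to\infty$,

$$\frac J{N^3}\to\frac{j_K}\vartheta\int\varrho^2,\qquad v\to v_K\vartheta\int\varrho^2,\qquad\frac MN\to\int x^2\varrho .$$

Letting ϑ → 0 gives $\limsup_k kv_*(k)\le4j_Kv_KQ(\varrho)/\beta^2$, which is arbitrarily close to $b_\beta$. ∎

For fixed $0<q<1$ and large $N$, the Tsallis ensemble has $\kappa\to1/q$, yet its spacing law is the Gaussian one [2,3]. By Theorem 2, the least spacing variance available for the same κ is asymptotic to $b_\beta q$ as $q\to0$.

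## 4. The chaotic end

Let $Y$ have the Gaudin–Mehta law of the given class, which has mean 1 and finite variance. Let $W_1$ denote the Wasserstein distance between laws.

**Theorem 3.** *Let $0<\alpha<1/2$ and $0<\varepsilon\le1$. Every sequence of ensembles with $\limsup\kappa\le1+\varepsilon$ satisfies*

$$\limsup_{N\to\infty}\frac1N\sum_{\alpha N\le i\le(1-\alpha)N}W_1(s_i,Y)\le C_\alpha\,\varepsilon^{1/200}.$$

*In particular, κ → 1 implies $N^{-1}\sum_{i<N}W_1(s_i,Y)\to0$.*

The second statement follows from the first because $W_1(s_i,Y)\le2$.

The proof adapts three known ideas. We obtain a local law from loop equations, as in [13]. We condition on the levels outside a block, as in [8,14]. We compare gaps by the convexity of the logarithmic interaction, as in [15].

From now on ϱ is the semicircle density on $[-2,2]$, with quantiles $\gamma_i$ and Stieltjes transform $m$. Let $\nu\propto\prod_{i<j}(\lambda_j-\lambda_i)^\beta e^{-\beta N\sum\lambda_i^2/4}$ and $\hat s_i=N\varrho(\gamma_i)g_i$. We write $\mathcal H$ for relative entropy and use two published results.

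* **(A)** Under ν, $\hat s_i\to Y$ in law, uniformly for $\alpha N\le i\le(1-\alpha)N$. This is [14, Theorem 2.3] combined with the classical limit for averaged spacings.
* **(B)** Let $\nu_0=e^{-U}$ be a probability density on an open convex set, with $\mathrm{Hess}\,U\ge a>0$. Then $\frac a2W_2(\mu,\nu_0)^2\le\mathcal H(\mu|\nu_0)\le\frac1{2a}\int|\nabla\log\frac{d\mu}{d\nu_0}|^2d\mu$. These are the Talagrand and logarithmic Sobolev inequalities [16].

*Proof.* Constants may now depend on α. Put

$$K=\lfloor\varepsilon^{-1/20}\rfloor,\qquad A=K^{1/10},\qquad B=K^{1/8}.$$

We may assume that $K$ is large, that $N$ is large in terms of $K$, and that the ensemble is regular. Scale it so that $M=2d/(\beta N)$, the value under ν. Put $f=(\beta N)^{-1}\nabla\log(p/\nu)$. Expanding the square in matrix space gives $\mathbb E|f|^2=(\kappa-1)d/(2\beta N)$. By (4), (B) and Wigner's theorem,

$$\mathbb E|f|^2\le C\varepsilon N,\qquad\mathbb ES\le CN^3,\qquad\mathbb E\sum(\lambda_i-\gamma_i)^2\le C\varepsilon N. \tag{9}$$

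**Step 1: a local law.** Let $\mathcal B$ be the interval between the quantiles $\alpha/2$ and $1-\alpha/2$. For $z=x+i\eta$ with $1/N\le\eta\le K^3/N$, put $\theta=1/(N\eta)$ and

$$m_N=\frac1N\sum\frac1{\lambda_i-z},\qquad V=\frac1N\sum\frac{f_i}{\lambda_i-z},\qquad\Pi=m_N^2+zm_N+1.$$

Divide the line into cells of length $1/N$, containing $n_l$ levels each. By Jensen's inequality, a cell contributes at least $N^2(n_l-2)_+^3$ to $S$. Young's inequality and (9) therefore give

$$\mathbb E\int(\mathrm{Im}\,m_N)^2dx\le\frac CN\,\mathbb E\sum n_l^2\le C.$$

By Cauchy–Schwarz and Hölder, $\|\mathrm{Im}V\|_{L^{4/3}}\le\|\mathrm{Im}\,m_N\|_{L^2}^{1/2}(\pi|f|^2/N)^{1/2}$. Up to sign, $\mathrm{Re}V$ is the Hilbert transform of $\mathrm{Im}V$, and this transform is bounded on $L^{4/3}$. Hence

$$\mathbb E\int_{\mathcal B}|V|\,dx\le C\sqrt\varepsilon. \tag{10}$$

Now let $x\in\mathcal B$. For smooth $G$, integrating $\sum_i\partial_i[\,p\,G(\Pi)/(\lambda_i-z)]$ gives

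$$\mathbb E\,G(\Pi)\Pi=\mathbb E\,G(\Pi)\Big[\Big(1-\frac2\beta\Big)\frac{m_N'}N+2V\Big]+\frac2{\beta N^2}\,\mathbb E\sum_i\frac{\partial_iG(\Pi)}{\lambda_i-z}.$$

Because $|m_N|^2\le C(1+|\Pi|)$, we have

$$\frac{|m_N'|}N\le C\theta(1+|\Pi|)^{1/2},\qquad\frac1{N^2}\sum_i\frac{|\partial_i\Pi|}{|\lambda_i-z|}\le C\theta^2(1+|\Pi|).$$

Take $G(\zeta)=\psi(|\zeta|)\bar\zeta/|\zeta|$, where ψ rises smoothly from 0 to 1 on $[t,2t]$, $\psi'\le2/t$, and $t\ge2^{-100}A\theta$. Then $|\nabla G(\zeta)|\le C/|\zeta|$, and $|m_N'|/N\le|\Pi|/2$ wherever $G(\Pi)\ne0$. It follows that

$$t\,\mathbb P(|\Pi|>2t)\le2\mathbb E|V|+C\theta^2(1+1/t)\,\mathbb P(|\Pi|>t).$$

Thus $\mathbb P(|\Pi|>2t)\le K^3\mathbb E|V|+(C/A)\mathbb P(|\Pi|>t)$. One hundred iterations give

$$\mathbb P(|\Pi|>A\theta)\le CK^{-10}+2K^3\mathbb E|V|. \tag{11}$$

Finally, $\Pi=(m_N-m)(m_N-1/m)$ and $\mathrm{Im}(1/m)\le-c$, so $|m_N-m|\le C|\Pi|$.

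**Step 2: rigidity near most levels.** Tile $\mathcal B$ by intervals of length $K^3/N$, adjusting an endpoint if necessary. Above each tile place the box $1/N\le\eta\le K^3/N$. Call the tile *good* if $|m_N-m|\le C_1A\theta$ throughout its box, where $C_1$ is a large constant.

We have $|(m_N-m)'|\le C(1+|m_N-m|)/\eta$. A violation at one point therefore forces $|\Pi|>A\theta$ on a part of the box of area at least $cN^{-2}$. By (10) and (11), the expected total length of the bad tiles is at most $CK^6(K^{-10}+K^3\sqrt\varepsilon)\le C/K$.

For $x<x'$ in a good tile,

$$\#\{j:x<\lambda_j\le x'\}=N\int_x^{x'}\varrho+O(A\log K). \tag{12}$$

To see this, integrate $N(m_N-m)$ from $x+i/N$ to $x'+i/N$ along the path that goes up, across the top of the box, and down. The result is $O(A\log K)$. Its imaginary part compares the counts smoothed by the Poisson kernel. Since $\arctan y=\frac\pi2\mathrm{sgn}\,y-\frac y{1+y^2}+O(\frac1{1+y^2})$, removing the smoothing costs $O(1+|m_N(x+i/N)|+|m_N(x'+i/N)|)=O(A)$.

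For $\alpha N-K\le a\le(1-\alpha)N$, let $\mathcal G_a$ be the event that

* $|\lambda_a-\gamma_a|\le1/K$;
* the tile containing $\lambda_a$ and both its neighbours are good;
* $\sum_{|j|\le K^2}(g_{a+j}g_{a+j+1})^{-1}\le K^3N^2$.

We claim that

$$\frac1N\sum_a\mathbb P(\mathcal G_a^c)\le\frac CK. \tag{13}$$

The first and third conditions are handled by (9) and Markov's inequality. By (9), $\mathcal B$ holds on average at most $N\int_{\mathcal B}\varrho+CN/K$ levels. By (12), the good tiles with good neighbours hold on average at least $N\int_{\mathcal B}\varrho-CN/K$. This handles the second condition.

**Step 3: the external field.** Put $r=(K+1)/(\lambda_{a+K+1}-\lambda_a)$ and $x_j=r(\lambda_{a+j}-\lambda_a)$, so that $x_0=0$ and $x_{K+1}=K+1$. On $\mathcal G_a$, for $|j|\le K^2$,

$$\Big|\frac r{N\varrho(\gamma_a)}-1\Big|\le\frac BK,\qquad|x_j-j|\le B\Big(1+\frac{|j|}K\Big),\qquad x_{j+1}-x_j\ge K^{-4}. \tag{14}$$

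The first two bounds follow from (12). The last follows from the third condition, because (12) bounds the adjacent rescaled gap by $B$.

Let $y$ denote the levels other than $\lambda_{a+1},\dots,\lambda_{a+K}$. Let $\mu_y$ and $\nu_y$ be the conditional laws of $(x_1,\dots,x_K)$ under $p$ and ν. Then

$$\nu_y\propto\prod_{0\le i<j\le K+1}(x_j-x_i)^\beta\prod_{j=1}^Ke^{\beta\Phi_y(x_j)},\qquad\Phi_y'(x)=\sum_{j\notin[0,K+1]}\frac1{x-x_j}-\frac{N\lambda_a}{2r}-\frac{Nx}{2r^2}.$$

Let $\Phi_0'(x)=\sum(x-j)^{-1}$, summed over $|j|\le K^2$ with $j\notin[0,K+1]$. We claim that on $\mathcal G_a$

$$\int_0^{K+1}|\Phi_y'-\Phi_0'|\,dx\le CB\log K. \tag{15}$$

Consider an index $|j|\le K^2$ at distance $n$ from $[0,K+1]$. By (14), it contributes at most $C\log K$ if $n\le10B$, and at most $CB/n$ otherwise. The term $Nx/2r^2$ is negligible. There remains

$$h(z)=\sum_{|j|>K^2}\frac1{z-x_j}-\frac{N\lambda_a}{2r}.$$

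The point $\lambda_a+iK/r$ lies in the box of a good tile, and $m(x+i0)=-x/2+i\pi\varrho(x)$. Hence

$$\sum_j\frac1{iK-x_j}=\frac{N\lambda_a}{2r}-i\pi+O(B/K).$$

By (14), the terms with $|j|\le K^2$ sum to $-i\pi+O(B\log K/K)$. Thus $h(iK)=O(B\log K/K)$. For $0\le x\le K+1$ we also have

$$|h(x)-h(iK)|\le CK\sum_{|j|>K^2}x_j^{-2}\le C|\mathrm{Im}\,h(iK)|.$$

This proves (15).

**Step 4: comparison of blocks.** Let $\mathcal R=\{|x_j-j|\le2B\text{ for }1\le j\le K\}$. Call $y$ *admissible* if it satisfies (15), the first bound in (14), and

$$\mu_y(\mathcal R)\ge1-K^{-1/2},\qquad\mathcal H(\mu_y|\nu_y)\le1/K.$$

Write $\nu_y=e^{-U}$. Every term of $U$ is convex, and the interaction with $x_0$ gives $\mathrm{Hess}\,U\ge(K+1)^{-2}$. When the bound on $r$ holds, (B) yields

$$\mathcal H(\mu_y|\nu_y)\le CK^2\,\mathbb E\Big[\sum_{j=1}^Kf_{a+j}^2\,\Big|\,y\Big].$$

By (9), (13) and Markov's inequality, $y$ is inadmissible with probability at most $CK^{-1/2}$, on average over $a$. For admissible $y$, Pinsker's inequality gives $\nu_y(\mathcal R)\ge1-2K^{-1/2}$. The law $\hat\nu_y=\nu_y(\cdot|\mathcal R)$ is then within $3K^{-1/2}$ of $\mu_y$ in total variation.

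All of this applies also to an arbitrarily close regular approximation of the Gaussian ensemble. Let $\tilde y$ be admissible for that ensemble. The counting functions of two configurations in $\mathcal R$ differ by at most $4B+1$. By (15), the oscillation of $\sum_j(\Phi_y-\Phi_{\tilde y})(x_j)$ on $\mathcal R$ is therefore at most $CB^2\log K$. Consequently

$$\mathcal H(\hat\nu_y|\nu_y)+\mathcal H(\hat\nu_{\tilde y}|\nu_y)\le CB^2\log K. \tag{16}$$

We turn (16) into a coupling by Maurey's argument [17]. For configurations $x,\tilde x$ with gaps $\ell_j,\tilde\ell_j$, convexity gives

$$\Gamma(x,\tilde x):=\sum_{j=0}^K\Big(\frac{\ell_j-\tilde\ell_j}{\ell_j+\tilde\ell_j}\Big)^2\le\sum_{j=0}^K\log\frac{(\ell_j+\tilde\ell_j)^2}{4\ell_j\tilde\ell_j}\le U(x)+U(\tilde x)-2U\Big(\frac{x+\tilde x}2\Big).$$

Suppose bounded continuous functions satisfy $\phi(x)+\tilde\phi(\tilde x)\le\Gamma(x,\tilde x)$. The Prékopa–Leindler inequality gives $\int e^\phi d\nu_y\int e^{\tilde\phi}d\nu_y\le1$. By the entropy inequality, $\int\phi\,d\hat\nu_y+\int\tilde\phi\,d\hat\nu_{\tilde y}$ is then at most the left side of (16). Kantorovich duality [16] supplies a coupling of $\hat\nu_y$ and $\hat\nu_{\tilde y}$ with $\mathbb E\Gamma\le CB^2\log K$. Gaps in $\mathcal R$ are at most $4B+1$, so

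$$\frac1{K+1}\sum_j\mathbb E|\ell_j-\tilde\ell_j|\le C\Big(\frac{B^4\log K}K\Big)^{1/2}\le K^{-1/5}.$$

Let $\Delta_i$ be the supremum of $|\mathbb E\phi(\hat s_i)-\mathbb E\phi(Y)|$ over 1-Lipschitz φ bounded by 1. For admissible $y$ we have $\hat s_{a+j}=(1+O(B/K))\ell_j$. Integrating over $y$ and $\tilde y$, averaging over $a$ and using (A), we obtain

$$\frac1N\sum_{\alpha N\le i\le(1-\alpha)N}\Delta_i\le CK^{-1/5}. \tag{17}$$

**Step 5: normalization.** Truncation at $T=K^{1/10}$ gives

$$W_1(\hat s_i,Y)\le T\Delta_i+\mathbb E(\hat s_i-T)_++\mathbb E(Y-T)_+\le(\mathbb E\hat s_i-1)+2T\Delta_i+C/T. \tag{18}$$

Also $W_1(s_i,\hat s_i)\le|\mathbb E\hat s_i-1|\le W_1(\hat s_i,Y)$, so $W_1(s_i,Y)\le2W_1(\hat s_i,Y)$.

Take $\alpha<1/4$. By (9) there are indices $i_0\in[\alpha N,2\alpha N)$ and $i_1\in((1-2\alpha)N,(1-\alpha)N]$ at which $\mathbb E|\lambda_i-\gamma_i|\le C\sqrt\varepsilon$. Divide (18) by $N\varrho(\gamma_i)$ and sum over $i_0\le i<i_1$. The terms $\mathbb E\hat s_i-1$ telescope to

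$$\mathbb E(\lambda_{i_1}-\lambda_{i_0})-(\gamma_{i_1}-\gamma_{i_0})+o(1)=O(\sqrt\varepsilon).$$

By (17), the remaining terms sum to $O(K^{-1/10})=O(\varepsilon^{1/200})$. This proves the theorem with $2\alpha$ in place of α. ∎

The hypothesis κ → 1 cannot be relaxed to $\limsup\kappa\le k$ for any $k>1$. Take (1) with $n=2/(q-1)-d$ fixed at $2k/(k-1)$. Then κ → $k$, and $H$ is a Gaussian matrix divided by an independent $\chi_n$ variable. Its limiting spacing law is a scale mixture of the law of $Y$, with strictly larger variance.

Theorem 3 also covers polynomial deformations. Let $P$ be the standard Gaussian density times a sum of squares of polynomials of degree at most $n$ in the entries. The Hermite expansion and the convexity of $I$ give $I+M\le2d+4n$, and so $\kappa\le(1+2n/d)^2$. Hence no such deformation with $n=o(N^2)$ changes the limiting spacing law. For comparison, multiplication by the discriminant has $n=N(N-1)/2$ and raises β to β + 2.

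## 5. Conclusion

The Cramér–Rao product limits both routes from chaos to order. For large matrices, an ensemble with κ → 1 keeps the Gaudin–Mehta law for almost all spacings. For large κ, the least mean spacing variance is asymptotic to $b_\beta/\kappa$. The least mean distance from the Poisson law is asymptotic to $a_\beta/\kappa$ for β = 2, 4, and is of order 1/κ for β = 1. The constants are approached by invariant ensembles with a nearly parabolic level density.

Two questions remain open. We have not found the constant for the orthogonal Poisson route, where the interaction in (3) is attractive and clusters of small spacings may matter. We also do not know the best exponent in Theorem 3.
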